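\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}_N}
\newcommand{\idm}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\newtheorem{Def}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{\bf Wigner--Dyson statistics of random Davies generators\\ with highly degenerate stationary states}
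\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random Lindblad operators that obey quantum detailed balance with respect to a given state $\sigma$ of size $N$. They are Davies generators built from $r$ independent GUE coupling operators, with rate $(p_a/p_b)^{1/2}$ for the transition from the eigenvalue $p_b$ of $\sigma$ to the eigenvalue $p_a$. We prove that their eigenvalues have GOE local statistics in the sector of zero Bohr frequency and GUE local statistics in the other sectors. This holds at every point where the rescaled spectral density of the sector is at least $1/\ell$, provided that the condition number of $\sigma$ is at most $\ell$ and $r,N\ge\ell^{C}$. Here $\ell\ge\log N$ is a parameter and $C$ is an absolute constant. The condition on the density requires $\sigma$ to be highly degenerate, but the pattern of degeneracies and resonances is otherwise arbitrary. Under the same assumptions we prove a local law for the density and delocalization of the eigenmodes. For $\sigma=\idm/N$ the results cover the entire bulk for all $r\ge(\log N)^{C}$, from a number of jump operators polynomial in the number of qubits to the full-rank ensemble of Tarnowski, Chru\'sci\'nski, Denisov and \.Zyczkowski.
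\end{abstract}

\section{Introduction}

A classical Markov process with rates $W_{ij}$ obeys detailed balance if no net current flows between any two states in equilibrium, $W_{ij}p_j=W_{ji}p_i$. Its generator is then similar to a symmetric matrix. The quantum counterpart of this property \cite{Alicki,KFGV} concerns the Gorini--Kossakowski--Lindblad--Sudarshan generators \cite{GKS,L}, which in the purely dissipative case read
\begin{equation}\label{GKLS}
\cL(\rho)=\sum_k\Big(L_k\rho L_k^\dagger-\tfrac12\{L_k^\dagger L_k,\rho\}\Big).
\end{equation}
Detailed balance with respect to a state $\sigma$ means that the dual of $\cL$ is Hermitian for the product $\Tr(\sigma x^\dagger y)$. Such generators describe systems weakly coupled to a thermal bath \cite{Davies}. Their eigenvalues are real and, up to a sign, are the relaxation rates of the system.

Since the work of Grobe, Haake and Sommers \cite{GHS}, agreement of level statistics with those of random matrices has been the standard spectral signature of chaos in open systems. Random Lindblad operators \cite{Lemon,Can} serve as reference models; see Ref.~\cite{SRD} for a review. Tarnowski, Chru\'sci\'nski, Denisov and \.Zyczkowski \cite{TCDZ} introduced ensembles obeying detailed balance and observed that their spectra depend strongly on the degeneracy of $\sigma$. For a generic $\sigma$ the generator is almost classical. For $\sigma=\idm/N$ and $N^2$ jump operators they proposed the random matrix model
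\begin{equation}\label{RMM}
N(\cL+\mathrm{id})\approx \mathrm{GOE}_{N^2}+\tfrac12\big(\mathrm{GOE}_N\otimes\idm+\idm\otimes\mathrm{GOE}_N\big),
\end{equation}
and checked its density numerically. The roles of the rank and of partial violation of detailed balance were explored further in Ref.~\cite{Faces}. One would like to know whether a genuine Lindblad operator behaves like a Gaussian matrix on the scale of single eigenvalues, how many jump operators this takes, and how the answer depends on $\sigma$.

The difficulty is that, for $r$ jump operators, the $N^4$ entries of $\cL$ are functions of only $rN^2$ random variables. If $r\ll N^2$, no Gaussian component can be split off, as the dynamical approach to universality \cite{LSY} would require. The theory of weakly dependent entries \cite{EKS} does not apply either. Local laws for Kronecker matrices \cite{AEKN} concern the case in which one tensor factor has fixed size, whereas here both factors are large. For the closely related self-adjoint random channels, Lancien, Oliveira Santos and Youssef \cite{LOY} determined the global density. To our knowledge, no result on level statistics has been proved for the ensembles of Ref.~\cite{TCDZ} in the degenerate regime.

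In this paper we show that polylogarithmically many GUE coupling operators suffice. We allow any state $\sigma$ whose condition number is at most polylogarithmic, and consider any point at which the density of a Bohr sector is at least inverse polylogarithmic. There the statistics are those of the GOE if the Bohr frequency vanishes, and of the GUE otherwise. Larger condition numbers and smaller densities are allowed at the cost of a larger $r$; the precise assumptions are stated in Eq.~\eqref{ass}.

The limit is identified with the theorem of Bourgade and Huang \cite{BH}, by which the sine process is the only solution of its loop equations. We derive these equations from a weak form of eigenvector ergodicity, obtained from a positive two-resolvent quantity. In this we follow Guionnet, Huang and Wang \cite{GHW} and, earlier, Ref.~\cite{CES}. The main new ingredient is an integration by parts formula in which the jump term acts as a Gaussian matrix. Its error is $r^{-1/2}$ times a power of the operator norms of two \emph{partial} traces of the resolvent. The same formula bounds these norms, and so the argument closes.

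The ensemble is defined in Section~\ref{sec:ens}, and the results are stated in Section~\ref{sec:res}. Section~\ref{sec:ibp} contains the integration by parts formula. It is applied to the density in Section~\ref{sec:local} and to the level statistics in Section~\ref{sec:sine}. Open problems are listed in Section~\ref{sec:concl}. Appendix~\ref{app:pastur} deals with the Pastur equation, and Appendix~\ref{app:global} with estimates on the global scale.

\section{Random Davies generators}\label{sec:ens}

Let $\MM$ be the space of complex $N\times N$ matrices and put $n=N^2$. We write $\tr=\frac1N\Tr$ on $\MM$, and use the product $(x,y)=\tr x^\dagger y$ with the norm $\|x\|_2$. The symbol $\|\cdot\|$ denotes the operator norm. For a super-operator $T$ we put $\av{T}=\frac1n\Tr T$, and $\kb xy$ is the map $u\mapsto(y,u)x$.

Let $\sigma=\sum_ap_aP_a$ be a faithful state with distinct eigenvalues $p_a$. Define
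\[
d_a=\tr P_a,\qquad S=(N\sigma)^{1/2}=\sum_as_aP_a ,
\]
so that $\|S\|_2=1$. The eigenspaces of the modular operator $u\mapsto\sigma u\sigma^{-1}$ are the \emph{Bohr sectors}
\[
\cV_q=\bigoplus_{p_a/p_b=q}P_a\MM P_b .
\]
We denote by $\Pi_q$ the orthogonal projection onto $\cV_q$. Zero Bohr frequency corresponds to $q=1$.

\begin{Def}
Let $A_1,\dots,A_r$ be independent GUE matrices with $\EE\tr A_\alpha^2=1$. The random Davies generator with stationary state $\sigma$ is the operator \eqref{GKLS} with the jump operators
\begin{equation}\label{jumps}
L_{\alpha,q}=r^{-1/2}q^{1/4}\,\Pi_q(A_\alpha).
\end{equation}
\end{Def}

For a Gibbs state at temperature $T$, this is the weak coupling dissipator for couplings $A_\alpha$ to independent baths, with the rate $e^{-\omega/2T}$ for absorbing the energy $\omega$. The operators \eqref{jumps} are eigenvectors of the modular operator and satisfy $L_{\alpha,q}^\dagger=q^{1/2}L_{\alpha,1/q}$, which is the standard form of detailed balance \cite{Alicki}.

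\begin{Prop}\label{prop:sym}
Every sector $\cV_q$ is invariant under $\cL$. The restriction of $\sqrt r\,\cL$ to $\cV_q$ is similar to the self-adjoint operator
\begin{equation}\label{H}
\cH(u)=\frac1{\sqrt r}\sum_\alpha\Pi_q(A_\alpha uA_\alpha)-\frac12\{X,u\},\qquad
X=\frac1{\sqrt r}\,S^{-1}\Pi_1\Big(\sum_\alpha A_\alpha SA_\alpha\Big).
\end{equation}
For $q=1$ the operator $\cH$ preserves Hermiticity and $\cH(S)=0$.
\end{Prop}

\begin{proof}
We have $L_{\alpha,q}=r^{-1/2}S^{1/2}\Pi_q(A_\alpha)S^{-1/2}$. Moreover $\sum_{\alpha,q} L_{\alpha,q}^\dagger L_{\alpha,q}=X/\sqrt r$, and this matrix commutes with $S$. For $u\in\cV_q$ one has $\sum_{q'}\Pi_{q'}(A)\,u\,\Pi_{q'}(A)^\dagger=\Pi_q(AuA)$. Hence $\sqrt r\,\cL(S^{1/2}uS^{1/2})=S^{1/2}\cH(u)S^{1/2}$. The last statement is immediate from \eqref{H}.
\end{proof}

We remove the stationary mode. Put $\cV=\cV_q$ for $q\neq1$, and let $\cV$ be the orthogonal complement of $S$ in $\cV_1$ for $q=1$. Let $\Pi$ be the orthogonal projection of $\MM$ onto $\cV$. The restriction of $\cH$ to $\cV$ is denoted by $H$, its eigenvalues by $\lambda_i$, and its orthonormal eigenvectors by $u_i$. For $q=1$ the $u_i$ are chosen Hermitian. For $z\notin\mathbb R$ we put
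\[
G(z)=(H-z)^{-1},\qquad g_i=(\lambda_i-z)^{-1},\qquad m(z)=\av{G(z)},
\]
where $G$ is extended by zero to $\cV_q$. The Green's function of Ref.~\cite{TCDZ} has the opposite sign.

\section{Spectral properties of random Davies generators}\label{sec:res}

\subsection{General stationary state}

Put $\kappa_a=(\tr S)/s_a$, so that $\EE X=\sqrt r\sum_a\kappa_aP_a$. Let $\xi_a,\xi_b'$ be independent centered semicircular variables with variances $d_a/s_a^2$ and $d_b/s_b^2$. The anticommutator in \eqref{H} is modeled by the measure
\begin{equation}\label{nu}
\nu=\sum_{p_a/p_b=q}d_ad_b\;\mathrm{Law}\Big(-\tfrac12\big[\sqrt r(\kappa_a+\kappa_b)+\xi_a+\xi_b'\big]\Big),
\end{equation}
whose mass is $\dim\cV_q/n$. Let $m_\nu(w)=\int(x-w)^{-1}d\nu(x)$. The Pastur equation \cite{Pastur}
\begin{equation}\label{pastur}
m_*(z)=m_\nu\big(z+m_*(z)\big),\qquad\Im z>0,
\end{equation}
has a unique solution with positive imaginary part. It extends continuously to the real axis, and it is the Stieltjes transform of the density $\frac1\pi\Im m_*(E)$, which has the same mass as $\nu$ \cite{Biane}.

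The state $\sigma$, the sector $q$, the number $r$, a point $E\in\mathbb R$ and a parameter $\ell$ may all depend on $N$. We assume that
\begin{equation}\label{ass}
\ell\ge\log N,\qquad\|\sigma\|\,\|\sigma^{-1}\|\le\ell,\qquad v:=\Im m_*(E)\ge1/\ell,\qquad\min(r,N)\ge\ell^{C_*},
\end{equation}
where $C_*$ is a sufficiently large absolute constant. We denote by $\mathrm{Sine}_1$ and $\mathrm{Sine}_2$ the bulk point processes of the GOE and the GUE with intensity $1/\pi$.

\begin{Theorem}\label{thm:sine}
Assume \eqref{ass}. Put $\beta=1$ if $q=1$ for all $N$, and $\beta=2$ if $q\ne1$ for all $N$. Then, as $N\to\infty$,
\[
\sum_i\delta_{N^2v(\lambda_i-E)}\ \longrightarrow\ \mathrm{Sine}_\beta
\]
in distribution with respect to the vague topology.
\end{Theorem}

\begin{Theorem}\label{thm:local}
Assume \eqref{ass}. For large $N$ the following two statements hold with probability at least $1-e^{-\ell^2}$.
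\begin{enumerate}[label=(\roman*)]
\item $|m(z)-m_*(z)|\le\ell^{-9}$ for all $z$ with $|\Re z-E|\le\ell^{-4}$ and $\ell^{C_*}N^{-2}\le\Im z\le N$.
\item $\|u_i\|^2\le\ell^{C_*}\|u_i\|_2^2$ whenever $|\lambda_i-E|\le\ell^{-4}$.
\end{enumerate}
\end{Theorem}

The proofs are given in Sections~\ref{sec:ibp}--\ref{sec:sine}. Statement (ii) says that $u_i$, read as a vector in $\mathbb C^N\otimes\mathbb C^N$, has entanglement min-entropy at least $\log N-C_*\log\ell$.

\subsection{Maximally mixed stationary state}

For $\sigma=\idm/N$ there is a single sector, and the jump operators are $A_\alpha/\sqrt r$. Let $\varrho_{\rm mm}$ be the density of the free convolution of the standard semicircle law with the law of $(\xi+\xi')/2$, where $\xi,\xi'$ are independent standard semicircular variables. This is the density of the model \eqref{RMM}. It equals $\frac1\pi\Im m_*$ after a shift by $\sqrt r$, so the choice $\ell=\log N$ gives the following.

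\begin{Cor}
Let $\sigma=\idm/N$ and $r\ge(\log N)^{C_*}$. The spectral distribution of $\sqrt r(\cL+\mathrm{id})$ converges weakly in probability to $\varrho_{\rm mm}$. At every fixed point where $\varrho_{\rm mm}>0$, the local statistics converge to those of the GOE.
\end{Cor}

Weak convergence follows from Theorem~\ref{thm:local}(i) and Vitali's theorem.

\begin{Remark}
For $r=N^2$ this is the ensemble of Ref.~\cite[Section 5.1]{TCDZ}, in the version with independent GUE jump operators, where the trace of the Kossakowski matrix is fixed on average. Some lower bound on $r$ is necessary. For $r=1$ the eigenvalues are $-\frac12(x_j-x_k)^2$, where $x_j$ are the eigenvalues of $A_1$, and all of them are degenerate.
\end{Remark}

\subsection{Partially degenerate stationary state}

We show in Appendix~\ref{app:pastur} that $v^2\le\nu(\mathbb R)\le\max_ad_a$. Thus \eqref{ass} forces an eigenvalue of $\sigma$ to have multiplicity at least $N/\ell^2$. Some degeneracy is indispensable, since for a generic $\sigma$ every sector with $q\neq1$ is one-dimensional.

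Conversely, suppose that the number of distinct eigenvalues of $\sigma$ and its condition number are both at most $\ell^{1/4}$. By Appendix~\ref{app:pastur}, each density $\frac1\pi\Im m_*$ is supported within distance $3$ of the support of $\nu$. The supports of all sectors then have total length $O(\ell^{5/8})$, while the densities have total mass one. Hence the points where $v<1/\ell$ carry a total mass $O(\ell^{-3/8})$, and Theorem~\ref{thm:sine} describes the rest.

As an example, take a Hamiltonian on $k$ qubits with polynomially many distinct levels, such as a stabilizer Hamiltonian with polynomially many terms of equal strength. Take a temperature at which the bandwidth divided by $T$ is $O(\log k)$. Then a number of GUE coupling operators polynomial in $k$ is sufficient.

\section{Comparison with the Gaussian ensembles}\label{sec:ibp}

From now on \eqref{ass} holds and $N$ is large. We set
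\[
\eps=\ell^{-20},\qquad\gamma=\eps^{-3},\qquad K=\ell^{C_1},\qquad
\cD=\{z:\ |\Re z-E|\le\ell^{-4},\ K/n\le\Im z\le N\}.
\]
The letter $C$ denotes constants that do not depend on $C_1$ or $C_*$. We first take $C_1$ large, and then $C_*$ large compared with $C_1$. We write $\eta=\Im z$ and $m_E=m_*(E)$. Finally, $\iota=2/\beta-1$, that is, $\iota=1$ for $q=1$ and $\iota=0$ otherwise.

\subsection{Decomposition of the generator}

On $\cV_q$ we have $\cH=\mathring W+D+\iota\sqrt r\,\kb\idm\idm$, where
\[
\mathring W(u)=\frac1{\sqrt r}\sum_\alpha\Pi_q\big(A_\alpha uA_\alpha-(\tr u)\idm\big),\qquad D(u)=-\tfrac12\{X,u\}.
\]
We put $W=\Pi\mathring W\Pi$, $\mathring X=X-\EE X$ and $R(w)=(D-w)^{-1}$. The next two propositions are proved in Appendices~\ref{app:pastur} and~\ref{app:global}.

\begin{Prop}\label{prop:pastur}
Let $|\Re z-E|\le\ell^{-4}$, $\Im z>0$ and $w=z+m_*(z)$. Then
\[
|m_*(z)|\le1,\qquad\Im w\ge\frac1{2\ell},\qquad|1-m_\nu'(w)|\ge\frac1{8\ell^2},\qquad|m_*'(z)|\le9\ell^2 .
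\]
Moreover $|E|\ge\frac12\sqrt{r/\ell}$. If $q=1$, there is a sum $P_E$ of some of the projections $P_a$ such that $\tr P_E\ge1/(2\ell^2)$ and $\|(\EE X+E)P_E\|\le3\sqrt\ell$.
\end{Prop}

\begin{Prop}\label{prop:global}
The variable $\Xi_0=\|\mathring W\|+\ell^{-1/2}\|\mathring X\|+\big(\frac1r\sum_\alpha\|A_\alpha\|^2\big)^{1/2}$ satisfies $\EE\,\Xi_0^N\le C^N$. With probability at least $1-e^{-N/2}$ we have $\Xi_0\le C_0$, for an absolute constant $C_0$, and
\[
|\av{R(w)}-m_\nu(w)|+|\av{R(w)^2}-m_\nu'(w)|\le\eps\qquad\text{for all }w\text{ with }\Im w\ge1/(2\ell).
\]
\end{Prop}

\subsection{Partial traces and diagrams}

With a super-operator $T$ on $\cV_q$ we associate a tensor and two partial traces,
\[
[T]=\frac1n\sum_eT(e)\otimes e^\dagger,\qquad\tau(T)=\frac1n\sum_eT(e)\,e^\dagger,\qquad\tau'(T)=\frac1n\sum_ee^\dagger\,T(e).
\]
The sums run over an orthonormal basis. Both partial traces have normalized trace $\av T$. Our control parameters are
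\[
\theta=\theta(z)=1+\|\tau(|G|)\|+\|\tau'(|G|)\|,\qquad\Xi=\ell+\theta+\Xi_0 .
\]
An orthonormal basis of the whole of $\MM$ satisfies $\frac1n\sum ee^\dagger=\frac1n\sum e^\dagger e=\idm$. Hence $\theta\le1+2/\eta$.

A \emph{line} is a tensor $\sum_jx_j\otimes x_j'$ such that the four sums $\sum x_jx_j^\dagger$, $\sum x_j^\dagger x_j$, $\sum x_j'x_j'^\dagger$ and $\sum x_j'^\dagger x_j'$ have norm at most $\theta$. The tensor $[\mathrm{id}]$ is a line. So is $[\,|G|^{1/2}J|G|^{1/2}]$ for any contraction $J$ on $\cV$, as one sees from the choice
\[
x_j=\sum_iJ_{ij}(|g_i|/n)^{1/2}u_i,\qquad x'_j=(|g_j|/n)^{1/2}u_j^\dagger .
\]
In particular $[G]$ and $[G^\dagger]$ are lines. If $G'\in\{G,G^\dagger\}$ and $\|J\|\le1$, then $[\eta\,GJG']$ is a line too.

A \emph{diagram} is a product of normalized traces of words in $N\times N$ matrices, summed over the indices of finitely many lines. The traces are called \emph{faces}. Each line supplies two letters, $x_j$ and $x_j'$, which may stand anywhere. The other letters do not depend on the indices. Given a positive definite matrix $y$, a face is \emph{weighted} if it contains letters $y^{t_1},\dots,y^{t_k}$ with $t_i\ge0$ and $\sum t_i=1$.

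\begin{Prop}\label{prop:diag}
A diagram with $k$ lines and $h$ weighted faces is bounded in modulus by $\theta^k(\tr y)^h$ times the product of the operator norms of its remaining letters.
\end{Prop}

This is a variant of an inequality of Buchholz \cite{Buchholz}; see also Ref.~\cite{BBH}.

\begin{proof}
The diagram is an entire function of the exponents $t_i$, bounded when their real parts are bounded. By the three lines theorem it suffices to treat the case in which each weighted face has one letter $y^{1+it}$, while the other powers of $y$ are unitary. Rotate that letter to the front of its face.

The product of the faces is a single normalized trace on a tensor power of $\mathbb C^N$. By H\"older's inequality it is at most $(\tr y)^h\|Z\|$. Here $Z$ is the ordered product of all the other letters, each acting on its own tensor factor, summed over the indices of the lines.

Give each line a separate auxiliary space with a distinguished unit vector $|0\rangle$. If $x_j$ comes before $x'_j$, replace these two letters by $\sum_jx_j\otimes\kb0j$ and $\sum_jx_j'\otimes\kb j0$. Proceed symmetrically in the opposite case. Both operators have norm at most $\sqrt\theta$. The operator $Z$ is the matrix element of the resulting product in the vector $|0\rangle\otimes\dots\otimes|0\rangle$, which proves the bound.
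\end{proof}

Two representations turn our observables into averages of diagrams. First, for $k=1,2$,
\begin{equation}\label{Rrep}
R(w)^k(u)=i^k\int_0^\infty t^{k-1}e^{itw}\,e^{itX/2}\,u\,e^{itX/2}\,dt .
\end{equation}
If $\Im w\ge1/(2\ell)$, this gives
\begin{equation}\label{Rbound}
\|R^k(u)\|\le(2\ell)^k\|u\|,\qquad\|\tau(R^k)\|\le(2\ell)^k,\qquad\|\tau(R^kT)\|\le(2\ell)^k\theta
\end{equation}
whenever $[T]$ is a line, and likewise for $\tau'$. Second, $\Pi_q(u)$ is the mean value over $t$ of $q^{-it}\sigma^{it}u\sigma^{-it}$. Thus $\Pi_q$ is an average of maps $u\mapsto c\,UuU^\dagger$ with $U$ unitary and $|c|=1$, whatever the number of eigenvalues of $\sigma$. Also, $\Pi=\Pi_q-\iota\kb SS$.

\subsection{Integration by parts}

We now list the observables that will be needed. For $z\in\cD$ let $R=R(z+m_*(z))$ and
\begin{equation}\label{Tk}
T_k=R^k-R^{k-1}G+(m-m_*)R^kG,\qquad k=1,2 .
\end{equation}
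Let $\Delta$ be one of the four matrices $\tau(T_k)$, $\tau'(T_k)$. Let $Y$ be the Hermitian part of $\omega\Delta$, where $\omega\in\{\pm1,\pm i\}$, and put
\begin{equation}\label{y}
y=\frac{e^{\gamma Y}}{e^{3\gamma\eps}+\tr e^{\gamma Y}},\qquad\varphi=\tr y\in(0,1).
\end{equation}
We also put
\[
\widetilde W=W+2(\Re m_E)\Pi,\qquad\Lambda(z)=\av{WG}+m^2 .
\]

Let $\cQ$ be the super-operator on $\cV$ defined by requiring that, for every $T$ on $\cV$, the trace $\Tr(T\cQ)$ equals one of the following:
\begin{enumerate}[label=(\alph*)]
\item $\tr[y\,\tau(R^kTG)]$ or $\tr[y\,\tau'(R^kTG)]$, with $z\in\cD$;
\item $\eta\av{TG\widetilde WG'}$, with $G'\in\{G,G^\dagger\}$, $z\in\cD$ and $\eta\le1$;
\item $\av{TG}\,\overline{\Lambda(z)}$, with $z\in\cD$ and $\eta\le1$;
\item $\av{TG(z_1)}\,F(m(z_2),\dots,m(z_p))$, where $|G(z_j)|\le C|G(z)|$ for all $j$, and $F$ is smooth and bounded by $C\ell^2$ together with its first two derivatives.
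\end{enumerate}
We regard $\cQ$ as a function of three independent arguments $(H,W,X)$.

Let $\Gamma$ be an independent centered Gaussian self-adjoint operator on $\cV$ with
\begin{equation}\label{cov}
\EE\,\Gamma_{ij}\Gamma_{kl}=\frac1n(\delta_{il}\delta_{jk}+\iota\,\delta_{ik}\delta_{jl})
\end{equation}
in an orthonormal basis, taken Hermitian if $q=1$. It is a GOE matrix for $q=1$ and a GUE matrix otherwise. We write $\partial_\Gamma$ for the derivative in the direction $(\Gamma,\Gamma,0)$. For $T$ on $\cV$, Eq.~\eqref{cov} gives
\begin{equation}\label{GTG}
\EE_\Gamma\,\Gamma T\Gamma=\av T\,\Pi+\frac\iota nT^{\rm t},\qquad
\EE_\Gamma\av{\Gamma T}\av{\Gamma T'}=\frac1{n^2}\av{TT'+\iota\,T^{\rm t}T'} .
\end{equation}
For $q=1$ the operators $G$ and $W$ are symmetric.

\begin{Prop}\label{prop:ibp}
The difference $\EE\Tr(W\cQ)-\EE\Tr(\Gamma\,\partial_\Gamma\cQ)$ is bounded in modulus by $\gamma^2r^{-1/2}\,\EE[\Xi^C\varphi]$ in case (a), and by $Cr^{-1/2}\,\EE\,\Xi^C$ in cases (b)--(d).
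\end{Prop}

In case (d) the prefactor may depend on $p$ and on the constants in the assumptions. The exponent of $\Xi$ does not.

\begin{proof}
Let $B,B'$ be two further independent GUE matrices. We use the rules
\begin{equation}\label{wick}
\EE\,BxB=(\tr x)\idm,\qquad\EE\,\tr(Bx)B=\frac xn,\qquad\EE\,\tr(Bx)\tr(Bx')=\frac1n\tr(xx').
\end{equation}
For Hermitian matrices $A,A'$ let $\delta_{A,A'}=(\delta H,\delta W,\delta X)$ be the direction
\[
\delta W=\Pi(A\cdot A'+A'\cdot A)\Pi,\qquad\delta X=S^{-1}\Pi_1(ASA'+A'SA),\qquad\delta H=\delta W-\tfrac12\Pi\{\delta X,\cdot\}\Pi .
\]
The derivative of $(H,W,X)$ with respect to $A_\alpha$ along $B$ is $r^{-1/2}\delta_{A_\alpha,B}$. The second derivative along $B$ and $B'$ is $r^{-1/2}\delta_{B,B'}$.

Put $\Theta=\Pi(B\cdot B')\Pi$. Standard Gaussian variables satisfy $\EE[(\xi_i\xi_j-\delta_{ij})f]=\EE\,\partial_i\partial_jf$. Applying this to each $A_\alpha$ we obtain
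\begin{equation}\label{ibp2}
\EE\Tr(W\cQ)=\EE\Tr\big[\Theta\,d\cQ(\delta_{B,B'})\big]+r^{-3/2}\sum_\alpha\EE\Tr\big[\Theta\,d^2\cQ(\delta_{A_\alpha,B},\delta_{A_\alpha,B'})\big].
\end{equation}

\emph{The first term.} It depends only on the covariance of $\Theta$ with $\delta_{B,B'}$. Let $e_i$ be the basis of $\cV$. By \eqref{wick},
\[
\EE\,\Theta_{ij}(\delta W)_{kl}=\frac1n\big[\tr(e_i^\dagger e_l)\tr(e_k^\dagger e_j)+\tr(e_i^\dagger e_k^\dagger)\tr(e_je_l)\big].
\]
This agrees with \eqref{cov}, because for $q\ne1$ the product $e_je_l\in\cV_{q^2}$ is traceless. Next,
\[
\EE\,\Theta_{ij}(BSB'+B'SB)=\frac1n\big[\tr(e_i^\dagger S)\,e_j+\tr(Se_j)\,e_i^\dagger\big]=0,
\]
since $\cV$ is orthogonal to $S$. Thus $\Theta$ is uncorrelated with $\delta X$, and the first term equals $\EE\Tr(\Gamma\partial_\Gamma\cQ)$.

\emph{The second term.} By the two representations above, $\Tr(\Theta\cQ)$ is an average of diagrams, with coefficients of total size at most $C\Xi^C$. The undifferentiated scalars $F$ and $\overline\Lambda$ are counted as coefficients. The letters $B$ and $B'$ occur once each and in the same face, which we call the \emph{root}. In case (a) there is one weighted face. The matrix $Y$ has the same structure, with one word left without a trace.

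A derivative $\delta$ in the direction $\delta_{A_\alpha,B}$ acts by the chain rule and the following rules.
\begin{enumerate}[label=(\roman*)]
\item $\delta e^{itX/2}=\frac i2\int_0^te^{it'X/2}\,\delta X\,e^{i(t-t')X/2}dt'$. This inserts letters into an existing face.
\item $\delta(y^t)=\gamma\int_0^ty^{t'}\,\delta Y\,y^{t-t'}dt'-\gamma t\,y^t\tr(y\,\delta Y)$. This inserts $\delta Y$ into a weighted face or into a new weighted face. The matrix $\delta Y$ is computed from (i) and (iii).
\item The derivatives of $G$, $\eta GWG'$ and $\eta G\widetilde WG'$ are sums of terms $T\,\delta H\,\widetilde T$ and $T\,\delta W\,\widetilde T$. Up to coefficients of size $C\Xi$, the tensors $[T]=\sum x_j\otimes x_j'$ and $[\widetilde T]=\sum\tilde x_k\otimes\tilde x_k'$ are lines, and
\[
[T\,\delta H\,\widetilde T]=n\sum_{j,k}\tr\big(x_j'\,\delta H(\tilde x_k)\big)\;x_j\otimes\tilde x_k' .
\]
The same formula holds with $\delta W$. This creates a new unweighted face, at the cost of a factor $n$.
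\item $\delta\av{WG}=\av{\delta W\,G}-\eta^{-1}\av{\delta H\cdot\eta\,GWG}$. Each of the two terms is a new unweighted face with one line. The cost is at most $C\Xi n$, since $\eta^{-1}\le n$.
\end{enumerate}
Each derivative therefore adds one letter $A_\alpha$, one letter $B$, and a bounded number of lines and of letters of norm at most $\sqrt\ell$. It produces at most one factor $n$. When it does, the added $B$ lies in a new unweighted face. The second derivative acts in the same way, with $B'$ in place of $B$. It cannot insert $B'$ into a face created by (iii) or (iv), because such a face contains no power of $y$ and no exponential of $X$.

Suppose that the first derivative has produced a factor $n$. Then one letter $B$ lies in the new face and the other in the root. By the last rule in \eqref{wick}, averaging over $B$ merges the two faces and cancels the factor $n$. We do the same with $B'$. Letters $B$ or $B'$ which have not been removed in this way are estimated by their norms, using $\EE\|B\|^2\le C$.

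What remains is an average of diagrams with a bounded number of lines and with no power of $n$ in front. In case (a) each diagram has at least one weighted face, and there are at most two factors $\gamma$. The integrals over $t$ from \eqref{Rrep} contribute $\ell^C$. Proposition~\ref{prop:diag} bounds the $\alpha$-th expectation in \eqref{ibp2} by $C\,\EE[\|A_\alpha\|^2\Xi^C]$, with an extra factor $\gamma^2\varphi$ under the expectation in case (a). Since $\frac1r\sum_\alpha\|A_\alpha\|^2\le\Xi^2$, the claim follows.
\end{proof}

\section{Local spectral density}\label{sec:local}

\subsection{Self-consistent equation in the operator norm}

As in Ref.~\cite{HKR}, we first estimate the error in the self-consistent equation and then use its stability. The error is needed here in the operator norm. We test it against the exponential weight \eqref{y}, in the spirit of Stein's method for matrix concentration \cite{MJCFT}. With this weight a single gain of $r^{-1/2}$ is enough.

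\begin{Prop}\label{prop:conc}
For $z\in\cD$, each of the four matrices $\Delta$ satisfies
\[
\PP(\|\Delta\|>6\eps)\le N^C\big(\PP(\theta(z)>\ell^3)+e^{-\gamma\eps}\big).
\]
\end{Prop}

\begin{proof}
We treat $\tau$; the proof for $\tau'$ is the same.

\emph{Terms of finite rank.} From $(\cH-z)G=\Pi$ and $D-z=R^{-1}+m_*$ we get
\begin{equation}\label{Tk2}
T_k=R^k(W+m)G+\iota R^k\mathcal F,\qquad\mathcal F=\kb SS+\kb SS\mathring WG+\sqrt r\,\kb\idm\idm G .
\end{equation}
Let $q=1$. To remove the factor $\sqrt r$, we apply $\langle P_E|$ to the identity $(\cH-z)G=\Pi$. This gives
\[
\sqrt r\,(\tr P_E)\,\langle\idm|G=\langle P_E|(\Pi+i\eta G)-\langle P_E|(D-\Re z+\mathring W)G .
\]
Note that $(D-\Re z)(P_E)=-(X+\Re z)P_E$. By Proposition~\ref{prop:pastur}, $\mathcal F$ is thus a sum of four terms $\kb x{x'}$ or $\kb x{x'}G$, with $x\in\{\idm,S\}$ and $\|x'\|_2\le\Xi^C$.

For arbitrary $x,x'$ we have $\tau(\kb x{x'}G)=\frac1n\,x\,(G^\dagger x')^\dagger$. By the Cauchy--Schwarz inequality,
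\[
\|G^\dagger x'\|\le\|x'\|_2\Big\|\sum_i|g_i|^2u_iu_i^\dagger\Big\|^{1/2}\le\|x'\|_2\,(n\theta/\eta)^{1/2}.
\]
Also $\|\tau(\kb x{x'})\|\le N^{-3/2}\|x\|\|x'\|_2$. Together with \eqref{Rbound}, these bounds yield $\|\tau(R^k\mathcal F)\|\le\Xi^CK^{-1/2}$.

\emph{The main term.} Apply Proposition~\ref{prop:ibp}(a). The derivative $\partial_\Gamma$ does not act on $R$, and $\partial_\Gamma G=-G\Gamma G$. By \eqref{GTG}, up to the error in that proposition,
\begin{equation}\label{main}
\EE\tr\big[y\,\tau(R^k(W+m)G)\big]=-\frac\iota n\,\EE\tr\big[y\,\tau(R^kG^2)\big]+\EE\tr\big[(\partial_\Gamma y)\,\tau(R^k\Gamma G)\big].
\end{equation}
Since $[\eta G^2]$ is a line, the first term on the right is at most $\EE[\Xi^C\varphi]/(n\eta)$.

In the second term we use rule (ii) above. The derivative $\partial_\Gamma Y$ replaces one line $[G']$ by $-[G'\Gamma G']$, where $G'\in\{G,G^\dagger\}$ has eigenvalues $g_i'$. By \eqref{cov},
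\[
\EE_\Gamma[\Gamma G]\otimes[G'\Gamma G']=\frac1{n^3}\sum_{i,j}g_ig_i'g_j'\;u_j\otimes u_i^\dagger\otimes\big(u_i\otimes u_j^\dagger+\iota\,u_j\otimes u_i^\dagger\big).
\]
Up to the order of the factors, each of the two summands is $(n\eta)^{-1}$ times the product of the lines $[\eta GG']$ and $[G']$. For the second summand we use that the $u_i$ are Hermitian when $\iota=1$. By Proposition~\ref{prop:diag}, the second term in \eqref{main} is at most $\gamma\,\EE[\Xi^C\varphi]/(n\eta)$.

Since $r\ge K$ and $n\eta\ge K$, we conclude that
\[
\EE\tr(yY)\le\gamma^2K^{-1/2}\,\EE[\Xi^C\varphi].
\]
On the event $\{\theta\le\ell^3,\ \Xi_0\le C_0\}$ we have $\gamma^2K^{-1/2}\Xi^C\le\eps$, provided $C_1$ is large. On its complement we use $\varphi\le1$, $\theta\le3n$ and Proposition~\ref{prop:global}. Hence
\begin{equation}\label{upper}
\EE\tr(yY)\le\eps\,\EE\varphi+N^C\big(\PP(\theta>\ell^3)+e^{-N/4}\big).
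\end{equation}

\emph{The tail bound.} For every real $x$ one has $(x-2\eps)e^{\gamma(x-3\eps)}\ge-e^{-\gamma\eps}$. Therefore $\tr(yY)\ge2\eps\varphi-e^{-\gamma\eps}$. Comparison with \eqref{upper} gives
\[
\EE\varphi\le N^C\big(\PP(\theta>\ell^3)+e^{-\gamma\eps}\big).
\]
If $Y$ has an eigenvalue larger than $3\eps$, then $\varphi\ge1/(N+1)$. Markov's inequality and the four choices of $\omega$ complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

Fix $E'$ with $|E'-E|\le\ell^{-4}$, and let $z_j=E'+i\eta_j$ with $\eta_j=N(1-\eps)^j$. Let $\Omega_j$ be the event that
\begin{equation}\label{ind}
|m-m_*|\le\sqrt\eps,\qquad\|\tau(G)\|\le3\ell,\qquad\|\tau'(G)\|\le3\ell
\end{equation}
at all the points $z_0,\dots,z_j$. The event $\Omega_0$ always holds.

Assume that $\Omega_j$ holds. The operator $\eta\Im G(E'+i\eta)$ increases with $\eta$. Hence both partial traces of $\Im G(E'+i\eta)$ are at most $6\ell$ for $\eta_{j+1}\le\eta\le N$. Considering dyadic ranges of $|\lambda_i-E'|$, one finds
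\[
|G(E'+i\eta)|\le C\sum_{k\ge0,\ 2^k\eta\le N}\Im G(E'+i2^k\eta)+\frac CN .
\]
Thus $\theta\le C\ell\log N\le\frac12\ell^3$ in the same range of $\eta$. The bounds $|m'|\le\Im m/\eta$ and $|m_*'|\le\Im m_*/\eta$ show that $h=m-m_*$ satisfies $|h|\le2\sqrt\eps$ there.

Let $z_{j+1}\in\cD$. Suppose in addition that the event of Proposition~\ref{prop:global} holds, and that the four matrices $\Delta$ at $z_{j+1}$ have norm at most $6\eps$. Taking traces in \eqref{Tk} and using \eqref{pastur}, we get at $z_{j+1}$
\[
h=h\av{RG}+O(\eps),\qquad\av{RG}=m_\nu'(w)+h\av{R^2G}+O(\eps).
\]
By \eqref{Rbound}, $|\av{R^2G}|\le4\ell^5$. Hence $h\,(1-m_\nu'(w))=O(\ell^5\eps)$. Proposition~\ref{prop:pastur} now gives $|h|\le C\ell^7\eps\le\sqrt\eps$. Furthermore,
\[
\|\tau(G)\|\le\|\tau(R)\|+|h|\,\|\tau(RG)\|+6\eps\le3\ell,
\]
and likewise for $\tau'$. So $\Omega_{j+1}$ holds. By Proposition~\ref{prop:conc},
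\[
\PP(\Omega_{j+1}^c)\le N^C\big(\PP(\Omega_j^c)+e^{-\gamma\eps}\big).
\]
The number of steps is $O(\eps^{-1}\log N)=O(\ell^{21})$, so the accumulated factor is $\exp O(\ell^{22})$. On the other hand $\gamma\eps=\ell^{40}$. All the events $\Omega_j$ with $z_j\in\cD$ therefore hold with probability at least $1-\exp(-\ell^{40}/2)$.

Now let $E'$ run over a net of mesh $n^{-3}$, and use the continuity of $G$ and $m_*$. We obtain an event $\Omega$ with $\PP(\Omega^c)\le\exp(-\ell^{39})$ on which, for all $z\in\cD$,
\begin{equation}\label{Omega}
|m-m_*|\le3\sqrt\eps,\qquad\|\tau(\Im G)\|\le7\ell,\qquad\theta\le\ell^3,\qquad\Xi_0\le C_0 .
\end{equation}
This proves (i). For (ii), take $z=\lambda_i+iK/n$. Then $u_iu_i^\dagger/K\le\tau(\Im G)$, so that $\|u_i\|^2\le7\ell K$. \qed

\section{Level statistics}\label{sec:sine}

All random quantities in this section are bounded by fixed powers of $N(1+\Xi_0)$. The contribution of $\Omega^c$ to their expectations is therefore smaller than any power of $1/N$, and we omit it. Multiplicative constants may depend on fixed points $\zeta$ and on fixed test functions.

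\subsection{Diagonal elements of the jump term}

Define
\begin{equation}\label{Z}
Z(z)=\av{\widetilde WG(z)}-|m_E|^2=\Lambda(z)-(m-m_E)(m-\overline{m_E}).
\end{equation}
The next statement says that $Z$ remains small on the scale of the level spacing. The reason is that the diagonal elements $\widetilde W_{ii}=(u_i,\widetilde Wu_i)$ are small for $\lambda_i$ close to $E$.

\begin{Prop}\label{prop:que}
For every fixed $\zeta\notin\mathbb R$ one has $\EE\,|Z(E+\zeta/(nv))|\le C\ell^{-4}$.
\end{Prop}

\begin{proof}
\emph{Step 1: mesoscopic scale.} Let $z\in\cD$ with $|z-E|\le\eps$. We have $\partial_\Gamma\overline\Lambda=\av{\Gamma T}$ with $T=(G-GWG-2mG^2)^\dagger$, and $\|T\|\le\Xi^C\eta^{-2}$. Proposition~\ref{prop:ibp}(c) and \eqref{GTG} give
\[
\EE|\Lambda|^2=-\frac\iota n\EE\av{G^2}\overline\Lambda+\frac{1+\iota}{n^2}\EE\av{GT}+O(\ell^Cr^{-1/2})=O\big(\ell^C(K^{-1}+r^{-1/2})\big)\le\eps^2 .
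\]
By \eqref{Omega} and Proposition~\ref{prop:pastur}, $|m(z)-m_E|\le4\sqrt\eps$ on $\Omega$. Hence
\begin{equation}\label{Zmeso}
\big(\EE|Z(z)|^2\big)^{1/2}\le C\sqrt\eps .
\end{equation}

\emph{Step 2: averages over $K$ levels.} Fix $\eta=2K/n$, and let $z=E'+i\eta$ with $|E'-E|\le\eps/2$. Let $G'\in\{G,G^\dagger\}$. We apply Proposition~\ref{prop:ibp}(b), with
\[
\partial_\Gamma(G\widetilde WG')=-G\Gamma G\widetilde WG'+G\Gamma G'-G\widetilde WG'\Gamma G' .
\]
After the use of \eqref{GTG} and multiplication by $\eta$, the middle term contributes $O(\eta)$, and the terms containing $\iota$ contribute $O(\ell^C/K)$. Therefore
\begin{equation}\label{two}
\eta\,\EE\av{\widetilde WG\widetilde WG'}=\EE\Big[\big(2\Re m_E-\av G-\av{G'}\big)\,\eta\av{G\widetilde WG'}\Big]+O(\eps).
\end{equation}
If $G'=G^\dagger$, the first factor on the right is $O(\sqrt\eps)$, and $\eta|\av{G\widetilde WG^\dagger}|\le\|\widetilde W\|\Im m\le C$. If $G'=G$, the first factor is bounded, and $\eta\av{G\widetilde WG}=\eta Z'(z)$. The latter is $O(\sqrt\eps)$ in $L^2$, by \eqref{Zmeso} and Cauchy's formula on a circle of radius $\eta/2$. So \eqref{two} is $O(\sqrt\eps)$ in both cases, and
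\[
\frac1{4n\eta}\,\EE\sum_{|\lambda_i-E'|\le\eta}\widetilde W_{ii}^2\ \le\ \eta\,\EE\av{\widetilde W\Im G\,\widetilde W\Im G}\ \le\ C\sqrt\eps .
\]
On $\Omega$ the sum has at most $2n\eta\Im m\le CK$ terms. By the Cauchy--Schwarz inequality,
\begin{equation}\label{window}
\EE\sum_{|\lambda_i-E'|\le\eta}|\widetilde W_{ii}|\le CK\eps^{1/4}=CK\ell^{-5}.
\end{equation}

\emph{Step 3: single levels.} Let $I$ be the interval of length $1/n$ centered at $E'$, and put $U=\sum_{\lambda_i\in I}|\widetilde W_{ii}|$. We choose the eigenbasis measurably, and so that it does not change when all $A_\alpha$ are multiplied by a common positive number.

Replace each $A_\alpha$ by $\sqrt{1+t}\,A_\alpha$, where $|t|\le t_0=\eta/(4|E'|)$, and call the resulting sum $U_t$. By Proposition~\ref{prop:pastur}, $t_0\le C\eta\sqrt{\ell/r}$. The rescaling has three effects.
\begin{itemize}
\item Every $\lambda_i$ is multiplied by $1+t$.
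\item The operator $W$ changes by $tW+\iota t\sqrt r\,\Pi\kb\idm\idm\Pi$, whose norm is at most $C\eta\sqrt\ell\,(1+\Xi_0)$.
\item The law of the $rn$ Gaussian variables changes by at most $Ct_0\sqrt{rn}\le CK\sqrt\ell/N$ in total variation.
\end{itemize}
Since $U\le CK$ on $\Omega$, the last point gives $\EE U\le\EE U_t+CK^2\sqrt\ell/N$.

Average this inequality over $t\in[-t_0,t_0]$. An eigenvalue can enter $I$ only if $|\lambda_i-E'|\le\eta$, and it does so for a fraction at most $C/K$ of the values of $t$. Hence \eqref{window} yields
\begin{equation}\label{single}
\EE\sum_{\lambda_i\in I}|\widetilde W_{ii}|\le C\ell^{-5}.
\end{equation}

\emph{Step 4: conclusion.} Let $z=E+\zeta/(nv)$. Then
\[
Z(z)-Z(E+i\eta)=\frac1n\sum_i\widetilde W_{ii}\Big(\frac1{\lambda_i-z}-\frac1{\lambda_i-E-i\eta}\Big).
\]
For $|\lambda_i-E|\le\eps/4$ the bracket is at most $C/(|\lambda_i-E|+1/n)$. By \eqref{single}, these terms contribute at most $C\ell^{-5}\log n\le C\ell^{-4}$ in expectation. For the other eigenvalues the bracket is at most $C\eta/\eps^2$, which is negligible. It remains to apply \eqref{Zmeso} at the point $E+i\eta$.
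\end{proof}

\subsection{Proof of Theorem \ref{thm:sine}}

A holomorphic map $\fs$ of the upper half-plane into its closure is called a Nevanlinna function. It is \emph{particle-generated} if the measure in its integral representation is a locally finite sum of unit point masses, with repetitions allowed. We extend $\fs$ by $\fs(\bar\zeta)=\overline{\fs(\zeta)}$ and put
\[
k(\zeta,\zeta')=\partial_{\zeta'}\frac{\fs(\zeta)-\fs(\zeta')}{\zeta-\zeta'} .
\]
The integral representation shows that $|\fs(\zeta)|$, $|\fs'(\zeta)|$ and $|k(\zeta,\zeta')|$ are bounded by $C|\fs(\zeta_0)|$ for any fixed $\zeta_0\notin\mathbb R$, locally uniformly in $\zeta$ and $\zeta'$.

We use two results of Bourgade and Huang. First, locally uniform limits of particle-generated functions are particle-generated, and the associated measures converge vaguely \cite[Lemma 2.1]{BH}. The second result is the following.

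\begin{Theorem}[{\cite[Theorem 1.5]{BH}}, for $\beta=1,2$]\label{thm:BH}
Let $\fs$ be a random particle-generated Nevanlinna function whose values have finite moments of all orders. Suppose that, for all $p\ge1$ and $\zeta_1,\dots,\zeta_p\notin\mathbb R$,
\[
\EE\Big[\Big(\fs^2+1+\frac{2-\beta}\beta\,\fs'\Big)(\zeta_1)\prod_{j=2}^p\fs(\zeta_j)\Big]+\frac2\beta\sum_{j=2}^p\EE\Big[k(\zeta_1,\zeta_j)\prod_{l\ne1,j}\fs(\zeta_l)\Big]=0 .
\]
Then the poles of $\fs$ form the process $\mathrm{Sine}_\beta$.
\end{Theorem}

Consider the function
\[
\fs(\zeta)=\fs_N(\zeta)=\frac{m(E+\zeta/(nv))-\Re m_E}v=\sum_i\frac1{nv(\lambda_i-E)-\zeta}-\frac{\Re m_E}v .
\]
Let $F$ be a fixed smooth function of $\fs(\zeta_2),\dots,\fs(\zeta_p)$, bounded together with its first two derivatives. Put $z_j=E+\zeta_j/(nv)$.

We apply Proposition~\ref{prop:ibp}(d) with the reference point $z=E+i/(nv)$. Since $|G(z)|\le K|G(E+iK/n)|$, we have $\theta(z)\le K\ell^3$ on $\Omega$. The error is therefore $O(r^{-1/2}K^C)=o(v^2)$. The main terms are computed from \eqref{GTG}, from $\partial_\Gamma m(z_j)=-\av{\Gamma G(z_j)^2}$, and from the identities
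\[
\Lambda(z_1)=v^2\big(\fs(\zeta_1)^2+1\big)+Z(z_1),\qquad\frac{\av{G(z_1)^2}}n=v^2\fs'(\zeta_1),\qquad\frac{\av{G(z_1)G(z_j)^2}}{n^2}=v^3k(\zeta_1,\zeta_j).
\]
By Proposition~\ref{prop:que}, $\EE|Z(z_1)|=o(v^2)$. After division by $v^2$ we obtain
\begin{equation}\label{loop}
\EE\big[(\fs^2+1+\iota\,\fs')(\zeta_1)\,F\big]+(1+\iota)\sum_{j=2}^p\EE\big[k(\zeta_1,\zeta_j)\,\partial_jF+k(\zeta_1,\bar\zeta_j)\,\bar\partial_jF\big]=o(1),
\end{equation}
where $\partial_j$ and $\bar\partial_j$ are the Wirtinger derivatives.

It remains to pass to the limit. Take $\zeta_1=\zeta_2=i$ and $F=\bar\fs^{\,2}(1+|\fs|^2)^{-3/2}$. All terms in \eqref{loop} other than $\EE[\fs^2F]$ are bounded, and so $\EE|\fs_N(i)|\le C$. The sequence $\fs_N$ is therefore tight for locally uniform convergence. Let $\fs$ now denote a subsequential limit in distribution. It is particle-generated, and $\EE|\fs(i)|\le C$.

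If $F$ has compact support, the integrands in \eqref{loop} are bounded continuous functionals. The limit thus satisfies \eqref{loop} with zero on the right-hand side. Let $0\le\chi\le1$ be a smooth function of compact support, equal to one near zero. For $\zeta_1=\zeta_2=i$, an integer $j\ge-2$ and $M\ge1$, take
\[
F=\bar\fs^{\,2}(1+|\fs|^2)^{j/2}\,\chi(|\fs|^2/M).
\]
All integrands other than $\fs^2F$ are at most $C_j(1+|\fs(i)|)^{j+3}$, uniformly in $M$. Letting $M\to\infty$, we see that a finite moment of order $j+3$ implies a finite moment of order $j+4$. By induction all moments are finite.

By a cutoff and dominated convergence, the limiting equation now extends to $F=\prod_{j=2}^p\fs(\zeta_j)$. Since $\iota=(2-\beta)/\beta$, this is the hypothesis of Theorem~\ref{thm:BH}. Every subsequential limit of the point processes in Theorem~\ref{thm:sine} is therefore $\mathrm{Sine}_\beta$. \qed

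\section{Conclusions}\label{sec:concl}

We have determined the level statistics of the random Davies generators \eqref{jumps} under the assumptions \eqref{ass}. The density is given by a Pastur equation, which for the maximally mixed state is the one proposed in Ref.~\cite{TCDZ}. The symmetry class is decided by the Bohr frequency alone. Preservation of Hermiticity acts within the sector $q=1$ and makes it orthogonal. For $q\neq1$ it only identifies the spectra of the sectors $q$ and $1/q$, and each of them is unitary. Full rank plays no role, since a polylogarithmic number of coupling operators already produces these statistics.

Several questions remain open. Our method loses logarithmic factors, so it does not reach a bounded number $r$. We have treated one sector at a time, and have not proved that different sectors become independent. Spectral edges, rates other than $(p_a/p_b)^{1/2}$, and local coupling operators are not covered. It would also be interesting to follow the statistics as detailed balance is gradually broken, in the ensembles of Ref.~\cite{Faces}.

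\section*{Appendices}
\appendix

\section{Stability of the Pastur equation}\label{app:pastur}

Here we prove Proposition~\ref{prop:pastur}. Put $w=z+m_*(z)$ and $J=\int|x-w|^{-2}d\nu(x)$. The imaginary part of \eqref{pastur} gives $J=\Im m_*/\Im w\le1$. By the Cauchy--Schwarz inequality,
\[
|m_*|^2\le\nu(\mathbb R)\le\max_ad_a\le1,\qquad\int|x-w|^{-4}d\nu\ge J^2 .
\]
Here we used that each index $a$ has at most one partner $b$ in \eqref{nu}, and vice versa. It follows that
\[
\Re\big(1-m_\nu'(w)\big)=1-J+2(\Im w)^2\int\frac{d\nu(x)}{|x-w|^4}\ge\frac12\min\big(1,(\Im w)^2\big).
\]
Now $dw/dz=(1-m_\nu'(w))^{-1}$ has positive real part. So $\Im w$ increases with $\Im z$, and $\Im w(E+i\eta)\ge v\ge1/\ell$. As long as $\Im w\ge1/(2\ell)$, we have $|dw/dz|\le8\ell^2$. A horizontal displacement by at most $\ell^{-4}$ therefore changes $w$ by at most $8\ell^{-2}\le1/(2\ell)$. This proves the four displayed bounds of the proposition.

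At $z=E$ we have $J=1$, because $v>0$, and $|w-E|\le1$. The region $|x-E|>3$ contributes at most $1/4$ to $J$. Hence
\[
\nu([E-3,E+3])\ge\tfrac34v^2\ge\frac1{2\ell^2}.
\]
The bound on the condition number implies $\ell^{-1/2}\le s_a\le\ell^{1/2}$, $\kappa_a\ge\ell^{-1/2}$ and $|\xi_a|\le2\sqrt\ell$. Thus $|E|\ge\sqrt{r/\ell}-2\sqrt\ell-3\ge\frac12\sqrt{r/\ell}$.

For $q=1$ let $P_E$ be the sum of those $P_a$ for which $|\sqrt r\kappa_a+E|\le3+2\sqrt\ell$. Only these indices contribute to $\nu([E-3,E+3])$, and each contributes at most $d_a^2\le d_a$. Therefore $\tr P_E\ge1/(2\ell^2)$. \qed

\section{Norms and the spectrum of the anticommutator}\label{app:global}

Here we prove Proposition~\ref{prop:global}. We use the standard bound $\EE\|B\|^{2N}\le C^N$ for a GUE matrix $B$. It takes care of the last term of $\Xi_0$.

\emph{The jump term.} We follow an argument of Pisier \cite{Pisier14}. The operator $\mathring W$ is a compression of $r^{-1/2}\sum_\alpha(A_\alpha\otimes\bar A_\alpha-\EE A_\alpha\otimes\bar A_\alpha)$. By Jensen's inequality we may replace the expectation by an independent copy built from matrices $A'_\alpha$. In the independent GUE variables $B_\alpha=(A_\alpha+A_\alpha')/\sqrt2$ and $B'_\alpha=(A_\alpha-A_\alpha')/\sqrt2$, the difference equals $r^{-1/2}\sum_\alpha(B_\alpha\otimes\bar B_\alpha'+B_\alpha'\otimes\bar B_\alpha)$. Hence
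\[
\EE\|\mathring W\|^{2N}\le4^Nr^{-N}\,\EE\Tr\Big(\sum_\alpha B_\alpha\otimes\bar B'_\alpha\Big)^{2N}=4^Nr^{-N}\sum_{\alpha_1,\dots,\alpha_{2N}}\big(\EE\Tr B_{\alpha_1}\cdots B_{\alpha_{2N}}\big)^2 .
\]
By Wick's theorem each expectation in the last sum lies between $0$ and $\EE\Tr B^{2N}$. These expectations add up to $r^N\EE\Tr B^{2N}$. Thus $\EE\|\mathring W\|^{2N}\le4^N(\EE\Tr B^{2N})^2\le C^N$.

\emph{The matrix $\mathring X$.} Let $X_0=r^{-1/2}\sum_\alpha(A_\alpha SA_\alpha-(\tr S)\idm)$, so that $\mathring X=S^{-1}\Pi_1(X_0)$. For a unit vector $\psi$, the number $\psi^\dagger X_0\psi$ is a centered quadratic form in at most $2rN$ standard Gaussian variables, with eigenvalues at most $\|S\|/(N\sqrt r)$. Bernstein's inequality and a net of the unit sphere give $\PP(\|X_0\|>t\|S\|)\le e^{-cNt}$ for $t\ge C$, with an absolute $c>0$. Since $\|S\|\|S^{-1}\|\le\sqrt\ell$, we conclude that $\EE\,\Xi_0^N\le C^N$. In particular, $\PP(\Xi_0>C_0)\le e^{-N}$ for a suitable $C_0$.

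\emph{The spectrum of $\mathring X$.} Let $\Im\zeta\ge1/(4\ell)$, $g=P_a(\mathring X-\zeta)^{-1}$ and $f_a=\tr g$. Then $d_a+\zeta f_a=s_a^{-1}\tr(X_0g)$. We integrate by parts twice, as in \eqref{ibp2}. The term with two first derivatives is $O(\ell^Cr^{-1/2})$ by a direct norm estimate. By \eqref{wick}, the other term is
\[
-s_a^{-2}\,\EE\tr\big(BSB'g(B'SB+BSB')g\big)=-s_a^{-2}\,\EE f_a^2+O(\ell^C/n).
\]
With respect to standard Gaussian coordinates, the gradient of $f_a$ has length at most $\ell^C\Xi_0/N$. The Gaussian inequality $\|f-\EE f\|_{L^p}\le C\sqrt p\,\|\,|\nabla f|\,\|_{L^p}$ \cite{Pisier86}, with $p=N$, yields $\|f_a-\EE f_a\|_{L^N}\le\ell^CN^{-1/2}$.

Let $f_a^0$ be $d_a$ times the Stieltjes transform of the law of $\xi_a$. It solves $d_a+\zeta f+s_a^{-2}f^2=0$. Therefore
\[
(\EE f_a-f_a^0)\big(\zeta+s_a^{-2}(\EE f_a+f_a^0)\big)=O\big(\ell^C(r^{-1/2}+N^{-1/2})\big).
\]
The second factor has imaginary part at least $\Im\zeta$, so $\EE f_a-f_a^0$ obeys a bound of the same form.

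Apply Markov's inequality on a net of mesh $1/N$ in the region $|\zeta|\le N$. For $|\zeta|>N$, both $f_a$ and $f_a^0$ are $O(1/N)$ when $\Xi_0\le C_0$. So with probability at least $1-e^{-N/2}$ we have $\Xi_0\le C_0$ and $|f_a-f_a^0|\le\eps^2$, for all $a$ and all $\zeta$ with $\Im\zeta\ge1/(4\ell)$.

\emph{The spectrum of $D$.} Let $\mu_a$ be the measure of mass $d_a$ with Stieltjes transform $f_a$. Then
\[
\av{R(w)}=\sum_{p_a/p_b=q}\iint\frac{d\mu_a(x)\,d\mu_b(x')}{-\frac12[\sqrt r(\kappa_a+\kappa_b)+x+x']-w}.
\]
Replace first $\mu_a$ and then $\mu_b$ by the corresponding semicircular measure. For $\Im w\ge1/(4\ell)$ the total error is at most $2\eps^2\sum_{p_a/p_b=q}(d_a+d_b)\le4\eps^2$. Cauchy's formula gives the bound for the derivative $\av{R(w)^2}$ when $\Im w\ge1/(2\ell)$. \qed

\end{document}
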